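# LockstepSGD: Near-Tight Bandwidth Bounds for Non-Convex Training with a Known Noise Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed data-parallel training works over slow networks, but its analyses do not say how slow a network can be. *What do the workers actually have to tell each other?* We study smooth non-convex objectives with private i.i.d. samples. The gradient noise has standard deviations at most $\sigma_1\ge\dots\ge\sigma_D$ along known axes, which may turn with the iterate. Let $\sigma^2=\sum_j\sigma_j^2$, and let $k$ be the least positive integer with $\sum_{j>k}\sigma_j\le\sigma\sqrt{k/N}$.

With unrestricted local computation, $N$ workers can reach an $\varepsilon$-stationary point with linear speedup using $\tilde O(kL\Delta/\varepsilon^2)$ bits per worker, whatever the model size. Our main theorem matches this up to logarithms **for every protocol**. It requires polynomially large ambient dimension and at least polylogarithmically many workers, rounds and bits per step. It also requires that the top logarithmically many axes do not carry nearly all the variance.

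For $\sigma_j^2=j^{-a}$, the cost is independent of $D$ when $a>2$. Under the conditions above, it grows like $D^{2-a}$ when $1<a<2$, although the total variance is bounded. This growth is the cost of keeping model replicas in agreement.

## 1. Introduction

Wang et al. (2023) showed that CocktailSGD can fine-tune models with billions of parameters over 500Mbps links. Each worker keeps two models: a global copy that is identical everywhere, and a local copy that may drift. A shared random seed lets the workers agree on part of each message for free.

This design raises a question that an analysis through a compressor's contraction constant cannot answer. *Is agreement among replicas a convenience, or must every fast method pay for it?* When all workers sample from one distribution, three things could consume bandwidth:

1. **The signal.** The true gradient may be dense, but each worker already holds an estimate of it.
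2. **Averaging.** Noise must be averaged, but only in directions where it is large.
3. **Agreement.** Elsewhere the workers' estimates are already accurate enough, but they are not equal.

The third cost looks avoidable, since the replicas could be allowed to differ slightly. We show that for non-convex objectives it can be unavoidable, and polynomially larger than the cost of averaging. All our results assume private i.i.d. samples and known noise axes.

**(Contribution 1)** We give LockstepSGD, which keeps replicas identical and attains linear speedup with $\tilde O(k)$ bits per worker per round. It assumes no sparsity of the gradient and nothing about the Hessian beyond smoothness. Its encoder is not computationally efficient.

**(Contribution 2)** Our main result is a matching lower bound, spectrum by spectrum, under the size and spread conditions of Theorem 3.4. It permits arbitrary encoders, local steps and queries, and a server that sees every gradient for free. The hard instance, whose noise axes turn with the iterate, forces any fast optimizer to solve a sequence of exact agreement problems.

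**(Contribution 3)** For power-law spectra in this model, we locate the threshold for dimension-free bandwidth. It is the exponent at which $\sum_j\sigma_j$ converges, whereas averaging alone would suggest $\sum_j\sigma_j^2$.

## 2. The LockstepSGD Framework

**Problem Formulation.** There are $N$ workers and one objective $f:\mathbb R^d\to\mathbb R$. In each of $T$ steps, every worker receives a possibly empty binary string and then queries a stochastic gradient at one point. The point may depend on shared randomness and on that worker's earlier answers and received strings. Every answer uses fresh randomness, so no worker can replay another's sample.

The strings and the final output $\hat x$ may depend on all earlier answers and on the shared randomness. The *traffic* is the total length of the strings. This covers interactive peer-to-peer protocols, by concatenating everything delivered to a worker between two queries. In particular, it covers CocktailSGD.

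A protocol *succeeds with traffic $B$* if, on every admissible instance, with probability at least $3/4$ both $\|\nabla f(\hat x)\|\le\varepsilon$ and the traffic is at most $B$.

### 2.1. Why Averaging Is Not Enough

Suppose the workers average the noisiest directions and use their own estimates in the rest. Each then holds an excellent gradient estimate. Their iterates differ slightly, however, and a non-convex gradient step can multiply that difference by a constant. After logarithmically many rounds, they may be sampling gradients at unrelated points.

For a target speedup $S\le N$, define the **agreement dimension** $k$ as the least positive integer with
$$\sum_{j>k}\sigma_j\le\sigma\sqrt{k/S}.\tag{1}$$
Thus $k\le D$ and $k\le\lceil S(\sum_j\sigma_j)^2/\sigma^2\rceil$.

### 2.2. The Algorithm

Coordinates refer to the noise axes at the current iterate. The *head* consists of the coordinates $j\le\min\{2k,D\}$, and the *tail* of those with $2k<j\le D$. The rest are noiseless.

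**Algorithm 1 (LockstepSGD).** Use $S$ workers, batch size $b$ and $\mu=\sigma/\sqrt{Sk}$. Start at $x=0$ and repeat $R'$ times:

1. Worker $i$ averages $b$ stochastic gradients at $x$, obtaining $g_i$.
2. Each worker independently and unbiasedly rounds its head to multiples of $\sigma/\sqrt{kb}$. The results are summed along a path through the workers, and the sum is passed back.
3. Let $p_i$ be the Gaussian density centered at the tail of $g_i$, with independent coordinates of variance $\mu\sigma_j/b$. Worker 1 draws $Y\sim p_1$, and $Y$ is relayed along the path by Algorithm 2.
4. Every worker forms $\hat g$ from the averaged head, $Y$, and the noiseless coordinates, and sets $x\leftarrow x-\hat g/L$.

Output one of the $R'$ query points uniformly at random.

### 2.3. The Compressor

The receiver already knows roughly where $Y$ lies. It only has to identify $Y$ among nearby candidates generated by the seed. We use the correlated sampler of Braverman and Rao (2011), in the Poisson form of Li and Anantharam (2021).

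**Algorithm 2 (error parameter $\rho<1$).**

1. The seed generates a fresh unit-rate Poisson process of pairs $(y,u)$, where $y$ is a tail vector and $u>0$. Each pair has an independent infinite label of fair bits.
2. Worker 1 selects the pair minimizing $u/p_1(y)$. Its first component is $Y$.
3. Receiver $i$ sorts the pairs by $u/p_i(y)$. Its predecessor sends the selected label one bit at a time.
4. After $l$ bits, the receiver looks for a matching label among its first $\lfloor\rho2^l/l^2\rfloor$ pairs. It replies with one bit saying whether it has found one, and stops if it has.

## 3. Theoretical Analysis

**Assumption 3.1. (Smoothness)** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

**Assumption 3.2. (Noise Spectrum)** The numbers $\sigma_1\ge\dots\ge\sigma_D>0$ are known, and $\sigma_j=0$ for $D<j\le d$. A query at $x$ returns an unbiased estimate $g$ of $\nabla f(x)$. It also returns an orthonormal basis $(e_j(x))$, a deterministic function of $x$, with $\operatorname{Var}\langle g,e_j(x)\rangle\le\sigma_j^2$.

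For a constant basis, this is the coordinate-wise variance assumption of Bernstein et al. (2018). Write
$$R=\frac{L\Delta}{\varepsilon^2},\qquad T=\Big\lfloor\frac{4000\,\sigma^2R}{S\varepsilon^2}\Big\rfloor,\qquad\Lambda=\ln(3NDT).$$
We assume throughout that $R\ge1$ and $1\le S\le\min\{N,\sigma^2/\varepsilon^2\}$. Up to constants, $R$ and $T$ are the numbers of rounds and steps of uncompressed minibatch SGD on $S$ workers.

**Theorem 3.3. (Upper Bound)** *Under Assumptions 3.1 and 3.2, for integer $S$, Algorithm 1 with suitable parameters succeeds within $T$ steps with traffic*
$$O\big(SR\,[\,k\log(2S)+\log(2SR)\,]\big).$$

**Theorem 3.4. (Lower Bound)** *There are universal constants $c,C>0$ with the following property. Let $\beta=\sigma^{-2}\sum_{j>C\Lambda}\sigma_j^2$, and suppose*
$$R\ge C\Lambda^2,\qquad\beta S\ge C\Lambda^3,\qquad kR\ge C\Lambda^9T,\qquad d\ge CRD^3.$$
*If a $T$-step protocol succeeds with traffic $B$ under Assumptions 3.1 and 3.2, then*
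$$B\ge c\,\beta\,SkR/\Lambda^{11}.$$
*This holds even if the noise is Gaussian and every answer includes its exact covariance.*

**Remark I: Tightness.** Suppose these conditions hold and $\beta\ge\Lambda^{-O(1)}$. Then an $S$-fold speedup costs $\tilde\Theta(SkR)$ bits in total. Linear speedup, the case $S=N$, costs $\tilde\Theta(kR)$ bits per worker. Drifting replicas, error feedback and mixtures of compressors can therefore gain at most logarithmic factors over identical replicas in the worst case.

**Remark II: Why Agreement Is Forced.** The hard instance is a chain of links. In each link, the optimizer may choose any point $\theta$ in a hidden ball. One worker can find such a point alone. Descent then passes through a *funnel* that repeatedly doubles the distance between different choices of $\theta$.

The exit is locked by a secret that depends sensitively on $\theta$ and is covered by heavy noise. To learn it quickly, many workers must query essentially the same $\theta$. Their views of the ball differ slightly, so all but one of them must receive about $k$ bits.

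**Remark III: Scope.** Theorem 3.3 covers both constant and turning axes. Theorem 3.4 uses turning axes, and we make no lower-bound claim for the subclass with constant axes. We have not optimized the powers of $\Lambda$.

**Corollary 3.5. (Power Laws)** *Fix $a>1$, let $\sigma_j^2=j^{-a}$ for $j\le D$, and take $S=N$. Constants may depend on $a$.*

1. *If $a>2$, then $\tilde O(RN^{1/(a-1)})$ bits per worker suffice, independently of $D$ and $d$.*
2. *If $1<a<2$ and the conditions of Theorem 3.4 hold, the optimal traffic per worker is $\tilde\Theta(R\min\{D,ND^{2-a}\})$.*

*Proof.* Here $\sigma=\Theta(1)$. The sum in (1) is $O(k^{1-a/2})$ if $a>2$. If $a<2$, it is $O(D^{1-a/2})$, and it has this order whenever $k\le D/2$. In the second case we also have $\beta=\Omega(\Lambda^{1-a})$. Solve (1) and apply the theorems. ∎

For every $a>1$, all but a $1/N$ fraction of the variance lies on $O(N^{1/(a-1)})$ axes. The growth with $D$ therefore comes from axes that need no averaging.

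Polynomial growth persists without noiseless coordinates. If $D=d$ and $1<a<2$, keep only the first $\lfloor(d/(CR))^{1/3}\rfloor$ values $\sigma_j$, and rescale $S$ by a constant to preserve $T$. Whenever this truncated spectrum satisfies the conditions of Theorem 3.4, we obtain $\tilde\Omega(R(d/R)^{(2-a)/3})$ bits per worker.

## 4. Related Work

**Lower bounds for compressed training.** Huang et al. (2022) and He et al. (2023) treat zero-respecting methods with worst-case compressors. The closest result is that of Tyurin (2025), who shows that speedup on homogeneous non-convex problems costs $\tilde\Omega(dR)$ coordinates per worker. That bound concerns zero-respecting methods with random sparsifiers, and constrains only the total variance. Kim (2026) gives information-theoretic bounds on quadratics. Theorem 3.4 allows all protocols and resolves the dependence on the spectrum. Our chain, with noise only at its frontier, follows Carmon et al. (2020) and Arjevani et al. (2023). The new step is the reduction from agreement through the funnel and the secret.

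**Structural assumptions.** Yue et al. (2023) and Begunov and Tyurin (2026) reduce communication by using structure in the curvature. We restrict only the noise.

**Side information.** Lu and De Sa (2020) and Davies et al. (2021) decode against the receiver's own vector, using at least order $d$ bits. Mayekar et al. (2021) go below one bit per coordinate, with an estimate known only to the server. Requiring both parties to know the estimate is the common-reconstruction problem of Steinberg (2009). Injected noise with variances proportional to $\sigma_j$ appears in the generalization bounds of B. Wang et al. (2021).

**Agreement distillation.** Claim 1 below adapts the hypercontractive argument of Bogdanov and Mossel (2011). It handles communication by guessing the transcript, as in Canonne et al. (2017).

## 5. Conclusion

For private samples and known, possibly turning noise axes, the agreement dimension determines the bandwidth of parallel non-convex training up to logarithms, under the conditions in Remark I. Three questions remain open: attaining it in polynomial time, finding the optimal cost for constant axes, and obtaining tight bounds when $d=D$.

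## References

- Alon, Babai, Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Begunov, Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795, 2026.
- Bernstein, Wang, Azizzadenesheli, Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- Bogdanov, Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.
- Braverman, Rao. Information equals amortized communication. *FOCS*, 2011.
- Canonne, Guruswami, Meka, Sudan. Communication with imperfectly shared randomness. *IEEE Trans. Inf. Theory*, 2017.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
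- Davies, Gurunathan, Moshrefi, Ashkboos, Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.
- He, Huang, Chen, Yin, Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.
- Li, Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- Lu, De Sa. Moniqua: Modulo quantized communication in decentralized SGD. *ICML*, 2020.
- Mayekar, Suresh, Tyagi. Wyner-Ziv estimators: Efficient distributed mean estimation with side information. *AISTATS*, 2021.
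- O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Steinberg. Coding and common reconstruction. *IEEE Trans. Inf. Theory*, 2009.
- Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
- B. Wang, Zhang, Zhang, Meng, Chen, Liu. Optimizing information-theoretical generalization bounds via anisotropic noise in SGLD. *NeurIPS*, 2021.
- J. Wang, Lu, Yuan, Chen, Liang, De Sa, Ré, Zhang. CocktailSGD: Fine-tuning foundation models over 500Mbps networks. *ICML*, 2023.
- Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint, 2023.

## A. Proofs

Below, $c$ and $C$ denote positive universal constants that may change between occurrences. Complex spaces are treated as real Euclidean spaces, and norms of derivatives are operator norms.

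### A.1. Proof of Theorem 3.3

Take $R'=\lceil40R\rceil$, $b=\lceil80\sigma^2/(S\varepsilon^2)\rceil$ and $\rho=1/(40SR')$. Then $R'b\le T$. We analyze the ideal run, in which every transfer is correct. By Lemma A.5, the real run coincides with it with probability at least $0.95$.

**Convergence.** By (1), $\sum_{j>k}\sigma_j\le k\mu$. Monotonicity then gives $\sigma_j\le\mu$ for $j>2k$. The estimate $\hat g$ is unbiased. Its head has variance at most $1.5\sigma^2/(Sb)$, and its tail has variance at most
$$\sum_{j>2k}\frac{\sigma_j^2+\mu\sigma_j}{b}\le\frac{2k\mu^2}{b}=\frac{2\sigma^2}{Sb}.$$
By smoothness, each round decreases $f$ in expectation by at least $(\|\nabla f(x)\|^2-4\sigma^2/(Sb))/(2L)$. Summing over rounds gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{R'}+\frac{4\sigma^2}{Sb}\le\frac{\varepsilon^2}{10}.$$

**Traffic.** For every receiver $i$,
$$\mathbb E\,\mathrm{KL}(p_1\|p_i)\le\sum_{2k<j\le D}\frac{2\sigma_j^2/b}{2\mu\sigma_j/b}\le k.$$
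By Lemma A.5, a tail transfer costs $O(k+\log(2SR))$ bits in expectation.

A head message is an integer vector $Z$ with at most $2k$ entries. A self-delimiting integer code represents it in $O(k\log(2+\|Z\|^2/k))$ bits. Given $x$,
$$\mathbb E\|Z\|^2\le S^2k\,\big(b\|\nabla f(x)\|^2/\sigma^2+1.5\big).$$
Averaged over rounds, this is $O(S^2k)$ in expectation. By Jensen's inequality, the average head message costs $O(k\log(2S))$ bits.

Each round has $O(S)$ transfers. Apply Markov's inequality to the squared gradient norm and to the traffic, each with failure probability $0.1$. ∎

### A.2. Proof of Theorem 3.4

We use the following normalized statement, proved in A.3–A.5.

**Lemma A.1.** *There are universal constants $\delta>0$ and $C_0,C_\star\ge7$ with the following property. Let $N,T,J,m,n,q$ be positive integers with $J\le T$. Let $\Lambda\ge\ln(3NTn)$, $\tau=\lceil4T/J\rceil$, $0<\eta\le1/2$ and $\sigma_{\rm hi}>0$. Suppose*
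$$C_\star\Lambda\le m\le n,\qquad C_\star q\tau\le m\sigma_{\rm hi}^2,\qquad C_\star\Lambda\tau\le n\eta^2.\tag{2}$$
*Put $K=C_0\Lambda$, $\sigma_{\rm lo}=K\eta\sqrt{\tau/n}$ and $b_\star=n\eta^2/4000$. There is a random instance $f_0$ such that:*

1. *Its dimension is at most $CJ\Lambda n^3$, it is $C\Lambda$-smooth, and $f_0(0)-\inf f_0\le CJ\Lambda$.*
2. *Its noise is Gaussian with covariance $\sigma_{\rm hi}^2\Pi_{\rm hi}(x)+\sigma_{\rm lo}^2\Pi_{\rm lo}(x)$, where the orthogonal projections have ranks at most $2m+2$ and $3n+5$.*
3. *Any $T$-step protocol, even if told the covariance at each query, outputs a $\delta^3$-stationary point with traffic at most $Jqb_\star/2$ with probability at most $1/4$.*

**Scaling.** Let $L_0=C\Lambda$ be the smoothness bound and $\gamma=\varepsilon/\delta^3$. Set
$$f(x)=\frac{\gamma^2L_0}{L}\,f_0\Big(\frac{Lx}{\gamma L_0}\Big).$$
This function is $L$-smooth, and its gradients and noise are those of $f_0$ multiplied by $\gamma$. For $J=\lfloor cR/\Lambda^2\rfloor$, its initial gap is at most $\Delta$. We have $1\le J\le T$ and $\tau\le C\Lambda^2\sigma^2/(S\varepsilon^2)$.

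**Choice of $m$ and $q$.** Since $\sum_{j\le D}1/j\le\Lambda$, some index $j$ in the sum defining $\beta$ has $j\sigma_j^2\ge\beta\sigma^2/\Lambda$. Put
$$m=\lfloor j/6\rfloor,\qquad\sigma_{\rm hi}^2=\frac{\sigma_{6m}^2}{2\gamma^2},\qquad q=\Big\lfloor\frac{m\sigma_{\rm hi}^2}{C_\star\tau}\Big\rfloor.$$
If the theorem's constant is large enough, then $m\ge C_\star\Lambda$, $Sm\sigma_{6m}^2\ge\sigma^2$ and $q\ge c\beta S/\Lambda^3\ge1$.

**Choice of $n$ and $\eta$.** The hypotheses imply $k\ge6$. Minimality of $k$ gives $\sum_{j\ge k}\sigma_j>\sigma\sqrt{(k-1)/S}$. Hence some $j\ge k$ has $j\sigma_j\ge c\sigma\sqrt{k/S}/\Lambda$. Put $n=\max\{m,\lfloor j/6\rfloor\}$. In either case,
$$\min\{n,\ Sn^2\sigma_{6n}^2/\sigma^2\}\ge ck/\Lambda^2.$$
Set $\eta^2=\min\{1/4,\ n\sigma_{6n}^2/(2\gamma^2K^2\tau)\}$. Then $n\eta^2\ge ck/\Lambda^6$. The hypothesis $kR\ge C\Lambda^9T$ now gives the last condition of (2).

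**Admissibility.** We have $\gamma^2\sigma_{\rm lo}^2\le\sigma_{6n}^2/2$. By Weyl's inequalities, the first $2m+2$ eigenvalues of the scaled covariance are at most $\sigma_{6m}^2$. The others are at most $\sigma_{6n}^2$, and they vanish beyond index $2m+3n+7\le6n$. An ordered eigenbasis, chosen by a fixed measurable rule, therefore satisfies Assumption 3.2. The dimension is at most $CRD^3$, and we pad it to $d$ with unused coordinates.

Lemma A.1 gives $B\ge Jqb_\star/2\ge c\beta SkR/\Lambda^{11}$. ∎

### A.3. The Hard Instance

Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
$$h(u)=\sqrt{1+\|u\|^2},\qquad\Psi(u)=\psi(2-200\|u\|^2).$$
A *random key* is a vector $p\in\mathbb C^m$ whose entries have modulus $m^{-1/2}$ and independent uniform phases. For every fixed $y$,
$$\Pr[\Psi(y-p)>0]\le e^{-m/3}.\tag{3}$$
Indeed, this event implies $\|y\|\le1.1$ and $\langle y,p\rangle\ge0.9$, so Hoeffding's inequality applies.

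**Step 1: an expanding family of surfaces.** Take a multiset $\mathcal E\subset\{\pm1\}^n$ of size $O(n^3)$ whose coordinates are unbiased and 6-wise independent (Alon et al., 1986). Put
$$\phi(\theta)=|\mathcal E|^{-1/2}\big(e^{\mathrm i\langle e,\theta\rangle}\big)_{e\in\mathcal E}.$$
Then $\|\phi\|=1$. By Hölder's inequality and the sixth-moment bound for random signs, its first three derivatives have norm at most $\sqrt{15}$. The inequality $2-2\cos x\ge x^2-x^4/12$ and the fourth-moment bound give
$$\|\phi(\theta)-\phi(\theta')\|^2\ge\tfrac34\|\theta-\theta'\|^2\qquad\text{if }\|\theta-\theta'\|\le1.$$

Let $\ell=\lceil C\Lambda\rceil$, with the constant fixed in Step 4. For $t\in\mathbb R$ and $\theta\in\mathbb R^n$, define
$$\Gamma_t(\theta)=\big(\theta,\ \psi(t-1)\phi(2\theta),\dots,\psi(t-\ell)\phi(2^\ell\theta)\big),\qquad\lambda(t)=1+\sum_{i=1}^\ell2^{i-1}\psi(t-i).$$
Write $\iota\theta=(\theta,0,\dots,0)$. We have $|\lambda'|+|\lambda''|\le C\lambda$. For $1\le i+j\le3$, we also have
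$$\|\partial_t^iD_\theta^j\Gamma_t\|\le C\lambda^j,\qquad\|\Gamma_t(\theta)-\Gamma_t(\theta')\|\ge\tfrac25\min\{1,\lambda\|\theta-\theta'\|\}.\tag{4}$$

To see this, let $i_t$ count the indices $i\in\{1,\dots,\ell\}$ with $t\ge i+1$. Then $2^{i_t}\le\lambda\le2^{i_t+1}$, and at most one later block is nonzero. The first bound is a geometric sum. For the second, use block 0 if $\|\theta-\theta'\|>1$. Otherwise use the largest $i\le i_t$ with $2^i\|\theta-\theta'\|\le1$.

**Step 2: decoding.** Let $P(t,z)=\min_\theta\|z-\Gamma_t(\theta)\|^2$ and $\Omega=\{P<4r^2\}$, where $r$ is a small universal constant. On $\Omega$, the minimizer $\Theta(t,z)$ is unique and smooth. For all $u$, it satisfies
$$\|D\Theta\|+\|D^2\Theta\|\le\frac C\lambda,\qquad\|D_z\Theta^{\top}u\|\ge\frac{c\|u\|}\lambda,\qquad D_z\Theta^{\top}u\perp\nabla_zP.\tag{5}$$

To prove this, fix $(t_0,z_0)\in\Omega$ and use the variable $\vartheta=\lambda(t_0)\theta$. By (4), the derivatives of $\Gamma$ of orders one to three are bounded. The Jacobian $X=D_\vartheta\Gamma$ has singular values at least $2/5$, and any two minimizers are within distance $10r$.

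On the ball of that radius around a minimizer, the Hessian of $\frac12\|z-\Gamma\|^2$ in $\vartheta$ is
$$\mathcal H=X^{\top}X-\langle z-\Gamma,D_\vartheta^2\Gamma\rangle\succeq(4/25-Cr)I.$$
For small $r$ this gives uniqueness, and hence continuity of the minimizer. Apply the implicit function theorem to $X^{\top}(z-\Gamma)=0$. It gives bounded first and second derivatives of $\vartheta$, with $D_z\vartheta=\mathcal H^{-1}X^{\top}$.

Finally, $\nabla_zP=2(z-\Gamma)$, which proves (5). The same calculation gives $|\partial_tP|\le C\sqrt P$ and $\|D^2P\|\le C$.

**Step 3: the funnel.** Draw $v\sim\mathcal N(0,400I_n/n)$ conditioned on $\|v\|\le40$, an event of probability at least $1/2$. On $\Omega$, put
$$W=\lambda(t)\big(\|\Theta-v\|^2-1\big)_+,\qquad U=P+W^2,\qquad G=(1-U/r^2)_+^2.$$
Set $G=0$ outside $\Omega$. Where $0<W<2r$, the first two derivatives of $W$ are bounded, by (5). Hence $G$ is continuously differentiable, and its gradient is bounded and Lipschitz with universal constants.

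Where $G>0$, the orthogonality in (5) gives $\|\nabla_zU\|\ge c\sqrt U$. Also $|\partial_tU|\le C\sqrt U$. Since $\nabla G=-2r^{-2}\sqrt G\,\nabla U$, we obtain
$$|\partial_tG|\le C_1\|\nabla_zG\|,\qquad\|\nabla_zG\|\ge c\sqrt G\quad\text{if }G\le\tfrac12.\tag{6}$$

Choose a smooth $\omega:\mathbb R\to[1,\ell+6]$ with $0\le\omega'\le1$ and $|\omega''|\le C$, such that $\omega'=1$ on $[-1,\ell+2]$. Let $K_1=4(C_1+1)$, and let $K_2$ be a sufficiently large constant. Define
$$F(t,z)=h(z-\iota v)+K_1h(t)-K_2\,\omega(t)G(t,z).$$

**Lemma A.2.** *If $\|\nabla F(t,z)\|\le r/8$, then $t>\ell+2$ and $G>1/2$.*

*Proof.* The $z$-gradient gives $K_2\omega\|\nabla_zG\|\le2$. By (6), the $t$-derivative then gives
$$|K_1h'(t)-K_2\omega'(t)G|\le2C_1+1.\tag{7}$$

Suppose $G\le1/2$. By (6), $K_2G\le C/K_2\le1$, so (7) forces $|t|<1$. There $\Gamma_t=\iota$, and $G$ is nonincreasing along rays from $\iota v$. The radial derivative of $F$ therefore gives $\|\nabla h(z-\iota v)\|\le r/8$. Hence $\|z-\iota v\|\le r/4$ and $U\le r^2/16$, contradicting $G\le1/2$.

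So $G>1/2$. The left side of (7) is at least $K_1/\sqrt2$ if $t<-1$. It is at least $K_2/2-K_1$ if $-1\le t\le\ell+2$. Both cases are impossible. ∎

**Step 4: the secret.** Take a cubic grid in $\mathbb R^n$ of side $a_0=1/(2\sqrt n)$. Translate it by $ia_0(1,\dots,1)/(n+1)$ for $i=0,\dots,n$. The half-open cubes of these $n+1$ grids are called *cells*, and each has diameter $1/2$.

The *core* of a cell consists of its points at distance at least $a_0/(3(n+1))$ from its boundary. Every point lies in some core, because each of its $n$ coordinates rules out at most one grid.

For each cell $Q$, let $\kappa_Q$ be a product of one-dimensional smooth bumps that equals 1 on the core and is supported inside $Q$. Draw independent uniform vectors $\alpha_Q\in[0,2\pi)^m$, and put
$$s(\theta)=m^{-1/2}\Big(\exp\big(\mathrm i\textstyle\sum_Q\kappa_Q(\theta)\alpha_{Q,l}\big)\Big)_{l\le m}.$$
Its first two derivatives are bounded by $Cn^6$.

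Write $\Theta^*(z)=\Theta(\ell+1,z)$. By (5), we can fix $\ell=\lceil C\Lambda\rceil$ so that the first two derivatives of $s\circ\Theta^*$ have norm at most $1/(nN\tau)$. Set
$$\chi(z)=\psi\big(2-P(\ell+1,z)/r^2\big),\qquad\tilde s(z)=\chi(z)\,s(\Theta^*(z)),$$
extended by zero. Both functions have bounded first and second derivatives.

**Step 5: the chain.** A link has variables $u=(t,z,y,w)$, where $y,w\in\mathbb C^m$. Its hidden data are $v$, $\alpha$ and an independent random key $p$. Define
$$H=\psi(t-\ell-1)\,\psi(2G)\,\Psi(y-\tilde s(z)),\qquad A=\Psi(w-p),$$
$$\Phi(u)=F(t,z)+\delta h(y-\tilde s(z))+\delta^2h(w-Hp),$$
$$\Phi_0(u)=h(z)+K_1h(t)+\delta h(y)+\delta^2h(w).$$
Here $\delta$ is a small constant. We have $|\Phi-\Phi_0|\le K_0$ for some $K_0=C\Lambda$. The gradients of both functions have norm and Lipschitz constant at most $C\Lambda$.

Take $J$ independent links, set $A_0=1$, and define
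$$f_0(u_1,\dots,u_J)=\sum_{j=1}^J\Big[\Phi_0(u_j)+A_{j-1}\big(\Phi_j(u_j)-\Phi_0(u_j)-K_0\big)\Big].$$
Each summand involves at most two consecutive blocks, so $f_0$ is $C\Lambda$-smooth. Since $\Phi_0$ is minimized at 0, the initial gap is at most $2JK_0$. Each link has dimension $O(\Lambda n^3)$. This proves part 1 of Lemma A.1.

**Lemma A.3.** *If $\|\nabla f_0\|\le\delta^3$, then $A_J=1$.*

*Proof.* Assume inductively that $A_{j-1}=1$, and consider link $j$. The $(t,z)$-gradient gives $\|\nabla F\|\le C\delta$, so Lemma A.2 applies. The $y$-gradient gives $\|y-\tilde s(z)\|\le C\delta$. Hence $H=1$.

The $w$-gradient is now $\delta^2\nabla h(w-p)$ plus the contribution of link $j+1$, if there is one. That contribution is a nonnegative multiple of $w-p$, because $\Phi_{j+1}-\Phi_0-K_0\le0$. Thus $\|w-p\|\le2\delta$ and $A_j=1$. ∎

**Step 6: the oracle.** At a point $x$, let $j\le J$ be the largest index with $A_{j-1}>0$. The following objects refer to that link, and undefined ones are omitted.

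- $\mathcal V_{\rm hi}$ is spanned by the $y$-block, $\nabla A_{j-1}$ and $\nabla\chi$.
- $\mathcal V_0$ is spanned by $\nabla A_{j-1}$, $z$, the $t$-axis, $\nabla P$ and $D\Theta^{\top}\Theta$.
- $\mathcal V_{\rm lo}$ is the sum of $\mathcal V_0$ and the ranges of $\iota$, $D\Theta^{\top}$ and $(D\Theta^*)^{\top}$.

Let $\Pi_{\rm hi}$ and $\Pi_{\rm lo}$ project onto $\mathcal V_{\rm hi}$ and $\mathcal V_{\rm lo}$. The oracle adds Gaussian noise with the covariance in Lemma A.1, which proves part 2. These spaces do not depend on any $v$ or $\alpha$. Also, (2) gives $\sigma_{\rm lo}\ge1/n$.

### A.4. Proof of Lemma A.1, Part 3

Fix the protocol's randomness. A query *opens* link $j$ if $A_{j-1}>0$ and $H_j>0$ there. Let $\nu_j\in\{1,\dots,T,\infty\}$ be the first step at which this happens, with $\nu_0=0$. Count the output as an extra query at step $T+1$.

Let $\mathcal G$ be the event that, for every $j\ge1$, no query at a step $\le\nu_j$ has $A_j>0$. To bound its failure probability, replace $A_j$ and $H_j$ by zero in the oracle. The resulting run is independent of $p_j$.

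A nonnegative differentiable function has zero gradient at its zeros. The modified run therefore makes the true queries through the first step at which link $j$ is opened or $A_j>0$. By (3),
$$\Pr[\mathcal G^c]\le J(NT+1)e^{-m/3}\le1/20.$$

On $\mathcal G$, links are opened in order and at distinct steps. *Phase $j$* consists of steps $\nu_{j-1}+1,\dots,\nu_j$. Call it *easy* if $\nu_j\le T$, it lasts at most $\tau$ steps, and its traffic is at most $qb_\star$. By Lemma A.4 and Markov's inequality, the probability that $\mathcal G$ holds and at least $J/4$ phases are easy is at most $1/5$.

Outside these two bad events, suppose the output is $\delta^3$-stationary. Lemma A.3 and $\mathcal G$ give $\nu_J\le T$. At most $J/4$ phases last longer than $\tau$ steps. Hence more than $J/2$ phases have traffic above $qb_\star$. ∎

### A.5. Technical Lemmas

**Lemma A.4.** *For every $j$, the probability that $\mathcal G$ holds and phase $j$ is easy is at most $1/20$.*

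*Proof.* Modify the oracle by treating $H_j$ and $A_j,\dots,A_J$ as zero. Through step $\nu_{j-1}$, treat $A_{j-1}$ as zero too. On $\mathcal G$, this changes no query or message through step $\nu_j$.

In the modified run, condition on the other links and on the history through step $\nu_{j-1}<T$. The hidden data $(v,\alpha)$ of link $j$ still have their prior law. We examine the next $\tau$ steps, stopping at $T$ if necessary.

A query *visits* a cell $Q$ if $A_{j-1}>0$ and $\Theta^*(z)$ is defined and lies in $Q$. The visit is *close* if $\|\Theta^*(z)-v\|\le2$. It is *cheap* if its worker has so far received at most $b_\star$ bits in this phase.

**Claim 1 (agreement costs bits).** *With probability at least $0.97$, no cell receives close, cheap visits from two different workers.*

Condition on $\alpha$. Answers with $A_{j-1}=0$ do not depend on $v$. For the other answers, the part of $f_0$ that depends on $v$ is $A_{j-1}(F-h(z)-K_1h(t))$. Its gradient has the form
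$$u_0+Mv,\qquad u_0\in\mathcal V_0,\qquad M=c_1\iota+c_2\lambda D\Theta^{\top},$$
where $\|u_0\|,|c_1|,|c_2|\le C\Lambda$. All nonlinear dependence on $v$ is thus carried by at most seven numbers: $c_1$, $c_2$, and the coordinates of $u_0$ in an orthonormal basis of $\mathcal V_0$.

Round these numbers to multiples of $c/(nN\tau)$. This shifts the mean only within $\mathcal V_{\rm lo}$, which carries noise of standard deviation at least $1/n$. For small $c$, the law of the run changes by at most $0.01$ in total variation. Choose $C_0$ so that every possible rounded matrix $\hat M$ has norm at most $K$.

Apart from terms independent of $v$, worker $i$'s answer at step $l$ can now be generated as
$$\hat u_0+\hat M(v+\xi_{il})+\sigma_{\rm lo}\big(\Pi_{\rm lo}-\hat M\hat M^{\top}/K^2\big)^{1/2}\xi'_{il}.$$
Here $\xi_{il}\sim\mathcal N(0,\sigma_{\rm lo}^2I_n/K^2)$, the vectors $\xi'_{il}$ are standard Gaussian, and all are independent.

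Put $\bar\xi_i=\tau^{-1}\sum_{l\le\tau}\xi_{il}\sim\mathcal N(0,\eta^2I_n/n)$ and $V_i=v+\bar\xi_i$. Condition on the residuals $\xi_{il}-\bar\xi_i$ and on the remaining noise. These are independent of $v$ and the $\bar\xi_i$.

Each query of worker $i$ is now a fixed function of $V_i$ and its *advice*, meaning its received strings and its earlier rounded numbers. Cheap queries have at most $3^{b_\star}e^{C\Lambda\tau}$ possible values of the advice.

Except with probability $Ne^{-n/2}\le0.01$, all $\|\bar\xi_i\|\le1$. A close visit to $Q$ then puts $V_i$ within distance 4 of the center of $Q$.

Fix two workers $i\ne i'$, a value of the advice for each, and one grid. Remove the conditioning $\|v\|\le40$, which costs a factor of 2. For a cell $Q$ of this grid, let $E_Q$ be the set of values of $V_i$ that produce a visit to $Q$ and lie within distance 4 of its center. Define $E'_Q$ likewise for $V_{i'}$.

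Let $\pi_Q$ and $\pi'_Q$ be the probabilities of these sets. Disjointness gives $\sum_Q\pi_Q\le1$ and $\sum_Q\pi'_Q\le1$. Multiplying the volume of a radius-4 ball by the maximum Gaussian density gives
$$\pi_Q,\ \pi'_Q\le(4\sqrt e/20)^n\le e^{-n}.$$

The isotropic Gaussian vectors $V_i$ and $V_{i'}$ have correlation $\varrho=400/(400+\eta^2)$. For such a pair, Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that, for all measurable $E,E'$,
$$\Pr[V_i\in E,\ V_{i'}\in E']\le\big(\Pr[V_i\in E]\Pr[V_{i'}\in E']\big)^{1/(1+\varrho)}.$$
By Cauchy–Schwarz,
$$\sum_Q\Pr[V_i\in E_Q,\ V_{i'}\in E'_Q]\le e^{-n\frac{1-\varrho}{1+\varrho}}\sum_Q\sqrt{\pi_Q\pi'_Q}\le e^{-n\eta^2/801}.$$
The union over workers, advice and grids has probability at most
$$2N^2(n+1)\,9^{b_\star}e^{C\Lambda\tau}e^{-n\eta^2/801}\le0.01,$$
by (2) with $C_\star$ large. This proves Claim 1.

**Claim 2 (secrets cost visits).** *Order queries by step and then by worker. With probability at least $0.99$, no cell has, among its first $q\tau$ visits, one in its core with $\Psi(y-s(\Theta^*))>0$.*

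Fix $Q$. Condition on $v$, on the other cells' angles, and on the history up to the first visit to $Q$, before that visit is answered. Only answers to visits depend on $\alpha_Q$, so it is still uniform.

The part of $f_0$ that depends on $\alpha$ is $\delta A_{j-1}(h(y-\tilde s)-h(y))$. Its gradient is the sum of a vector in $\mathcal V_{\rm hi}$ of norm at most $C$ and a vector in $\mathcal V_{\rm lo}$ of norm at most $1/(nN\tau)$.

Changing $\alpha_Q$ therefore shifts the mean of each visit's answer. Over at most $\min\{q,N\}\tau$ visits, the squared Mahalanobis norms of these shifts sum to at most
$$Cq\tau/\sigma_{\rm hi}^2+4\le m/6.$$

Let $\mathbb P_a$ be the law of the run when $\alpha_Q=a$, stopped at visit $q\tau$ or after the last examined step. For a Gaussian mean shift of squared Mahalanobis norm $x$, the likelihood ratio has second moment $e^x$. Iterating this identity gives
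$$\mathbb E_0\big[(d\mathbb P_a/d\mathbb P_0)^2\big]\le e^{m/6}.$$

Let $\mathcal W_a$ be the event that one of these visits lies in the core and matches the secret defined by $a$. On the core, that secret is a random key when $a$ is uniform. Hence (3) gives $\mathbb E_a\,\mathbb P_0(\mathcal W_a)\le N\tau e^{-m/3}$. By Cauchy–Schwarz,
$$\mathbb E_a\,\mathbb P_a(\mathcal W_a)\le\sqrt{N\tau}\,e^{-m/12}.$$

Multiply by the probability that $Q$ is visited, and sum over $Q$. At most $(n+1)N\tau$ cells are visited, so the total is at most $0.01$ by (2). This proves Claim 2.

**Combining the claims.** Suppose the phase is easy. At the opening query, $t>\ell+1$ and $G>0$. Hence $\Theta=\Theta^*$, $\chi=1$ and $\|\Theta^*-v\|\le\sqrt2$. Also $\Psi(y-s(\Theta^*))>0$.

Choose a cell $Q$ whose core contains $\Theta^*$. Its diameter is $1/2$, so every visit to it is close. Fewer than $q$ workers receive more than $b_\star$ bits during the phase. On the event of Claim 1, at most one other worker visits $Q$ during the phase.

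The opening query is then among the first $q\tau$ visits to $Q$, which the event of Claim 2 excludes. The total probability is at most $0.04$. ∎

**Lemma A.5.** *In Algorithm 2, $Y\sim p_1$. A transfer to worker $i$ fails with probability at most $2\rho$ and costs $O(\mathrm{KL}(p_1\|p_i)+\log(2/\rho))$ bits in expectation.*

*Proof.* This is the known correlated-sampling argument, included for completeness. The pairs $(y,u/p_1(y))$ form a Poisson process with intensity $p_1(y)\,dy\,du$. Thus $Y\sim p_1$, and the minimum ratio $u_*$ is an independent standard exponential variable.

Given $(Y,u_*)$, the remaining pairs form a Poisson process on $\{u>u_*p_1(y)\}$. The expected number that precede the selected pair in receiver $i$'s order is at most $u_*p_1(Y)/p_i(Y)$. Two applications of Jensen's inequality bound the selected pair's rank $I$:
$$\mathbb E\ln I\le\mathbb E\ln\Big(1+\frac{p_1(Y)}{p_i(Y)}\Big)=\mathrm{KL}(p_1\|p_i)+\mathbb E\ln\Big(1+\frac{p_i(Y)}{p_1(Y)}\Big)\le\mathrm{KL}(p_1\|p_i)+\ln2.$$

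The transfer stops once $\rho2^l/l^2\ge I$, which takes $O(\log(2I/\rho))$ bits. Labels are independent of positions, so a false match has probability at most $\sum_l\rho/l^2\le2\rho$. ∎
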